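# On the optimal spline estimation of the sliced inverse regression matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** The least squares spline estimator of the sliced inverse regression (SIR) matrix is root-$n$ normal. We construct a corrected estimator whose limiting covariance is never larger and, in some entries, can be smaller by an arbitrarily large factor. It requires four moments of the predictors, an inverse regression curve of Hölder order above $1/2$, and a response density bounded away from zero and infinity. It needs no linearity condition, predictor density or known dimension. The correction uses the smallest set of linear combinations such that, given these and the response, the predictors have an affine conditional mean. Suppose that this reduction is nontrivial and the remaining predictors have a nonsingular conditional covariance. We then determine the exact local asymptotic minimax risk over Wasserstein neighbourhoods of laws with a reduction of the same dimension, and show that our estimator attains it. Discrete and singular predictor laws are included. Under constant variance and coverage conditions, the classical limit is optimal if and only if the reduced predictor is normal and homoscedastic given the response.

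**Keywords:** asymptotic normality, heteroscedasticity, local asymptotic minimax risk, sliced inverse regression, spline, structural dimensionality

**MSC:** 62H12, 62G20

## 1 Introduction

Let $Y$ be a real response and $X$ a predictor in $\mathbb R^p$, with $p$ fixed, mean $\mu$ and nonsingular covariance $\Sigma$. Sufficient dimension reduction [2, 3] looks for a $p\times K$ matrix $B$ with
$$Y\perp\!\!\!\perp X\mid B^{\rm T}X. \tag{1.1}$$
The smallest such column space, when it exists, is the central dimension reduction (CDR) space. SIR approaches it through $\Lambda={\rm Cov}\{E(X|Y)\}$, using the linearity condition
$$E(X|B^{\rm T}X)\ \text{is an affine function of } B^{\rm T}X. \tag{1.2}$$

Root-$n$ normality has been proved for slicing estimators of $\Lambda$ [4, 5], for kernel estimators [6], and for least squares splines by Zhu and Yu [1]. With $f=E(X|Y)-\mu$, the spline estimator has influence function
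$$H=f(X-\mu)^{\rm T}+(X-\mu)f^{\rm T}-ff^{\rm T}-\Lambda. \tag{1.3}$$
(In [1] the term $ff^{\rm T}$ has the opposite sign, with a matching change of centring. The case $X=f(Y)$ shows that (1.3) is the correct form.) Zhu and Yu introduced weights to gain efficiency under heteroscedasticity, but obtained the same limit. In fact $H$ is the efficient influence function when the law of $(X,Y)$ is unrestricted. See [7–10] for this bound and for estimators that attain it.

Conditions (1.1) and (1.2) do restrict the law, and this has been exploited for the CDR space. Cook and Ni [11] and Portier and Delyon [12] optimize within families of inverse regression methods. Shao, Cook and Weisberg [13] study adaptive estimation of a single index under (1.2). Ma and Zhu [14] attain the efficiency bound for the CDR space under smooth densities, and Ma, Jiang and Henmi [15] improve on it by incorporating (1.2). A recent single-index analysis is [16]. These are the closest results that we know. They concern the subspace rather than $\Lambda$, and the bounds in [13–16] are built from derivatives of densities.

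We improve the limit in the main theorem of [1] and show that the new limit is the best possible.

* Theorem 1 gives an estimator whose influence function $H^*$ is an orthogonal projection of $H$. Its conditions are weaker than those of [1].
* Theorem 2 shows that $H^*$ gives the exact local minimax risk among laws with a reduction of a given dimension. Beyond the conditions of Theorem 1, it needs only a nonsingular conditional covariance. In particular it applies where no score function exists.
* Theorem 3 characterizes, under constant variance and coverage conditions, when the gain is strict.

Several tools are borrowed. The correction is a regularized method of moments with infinitely many restrictions [17, 18], and its spline criterion resembles Cox's score estimator [19]. Defining information through test functions is due to Huber [20]. Adaptation without regularity conditions goes back to Stone [21], and the loss of Fisher information under convolution to Stam [22].

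The correction requires a preliminary subspace and its dimension. We obtain both by a greedy rule that is root-$n$ consistent under four moments alone (Theorem 4). It is related to the Fourier method of [23], the iterative transformations of [24], and staircase learning [25].

Section 2 states the results on $\Lambda$, Section 3 treats the dimension, and Section 4 evaluates the gain in three examples. Conditions and proofs are in the Appendix.

## 2 Spline approximation

### 2.1 Asymptotic properties of the SIR matrix

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$. Write $E_n$ for a sample mean and $\hat\Sigma$ for the sample covariance. Matrices carry the Frobenius inner product. Regress $X$ on the $J$-dimensional space of splines of order $m$ in $Y$, and let $\Lambda_n$ be the sample covariance of the fitted values. This is the centred form of the estimator in [1]. By Lemma 5.1,
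$$\Lambda_n-\Lambda=E_nH+o_p(n^{-1/2}). \tag{2.1}$$

#### 2.1.1 The corrected estimator

Call ${\rm Span}(B)$ *admissible* if $E(X|Y,B^{\rm T}X)$ is affine in $B^{\rm T}X$. The whole space is admissible, and so is any subspace satisfying (1.1) and (1.2). Theorem 4 shows that a smallest admissible subspace $S_*$ always exists. Put $d=\dim S_*$ and $q=p-d$.

Suppose $0<d<p$. Choose $R$ with $R\Sigma R^{\rm T}=I$ whose first $d$ rows span $S_*$, and write $R(X-\mu)=(Z^{\rm T},W^{\rm T})^{\rm T}$ with $Z\in\mathbb R^d$. Admissibility means
$$E(W|Y,Z)=0. \tag{2.2}$$
Let $g=E(Z|Y)$, $\Lambda_Z=E(gg^{\rm T})$ and $H_{11}=gZ^{\rm T}+Zg^{\rm T}-gg^{\rm T}-\Lambda_Z$. Then
$$RHR^{\rm T}=\begin{pmatrix}H_{11}&gW^{\rm T}\\ Wg^{\rm T}&0\end{pmatrix}.$$

Let $\mathcal H$ be the $L^2$-Sobolev space of order $p+3$ of functions $\phi(y,z)$ from $\mathbb R^{1+d}$ to $\mathbb R^q$, with its rotation invariant norm $\|\cdot\|$. Write $\nabla\phi$ for the Jacobian in $z$, and $\phi^c=\phi(Y,Z)-E\phi(Y,Z)$. Define
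$$\Omega(\phi)=E(W^{\rm T}\phi^c)^2,\qquad D\phi=\big(-E(WW^{\rm T}\nabla\phi),\ E(\phi Z^{\rm T})\big)\in\Theta=\mathbb R^{q\times d}\times\mathbb R^{q\times d}.$$
Each $W^{\rm T}\phi^c$ has mean zero, and $D\phi$ measures the sensitivity of this mean to an error in $R$. Let $\mathcal L$ be the closure in $L^2$ of $\{W^{\rm T}\phi^c:D\phi=0\}$, and set, entrywise,
$$H^*=H-{\rm proj}_{\mathcal L}H. \tag{2.3}$$
If $d=0$ or $d=p$, set $H^*=H$.

Section 3 supplies estimators $\tilde S$ and $\hat d$ of $S_*$ and $d$. If $\hat d=0$ put $\hat\Lambda=0$, and if $\hat d=p$ put $\hat\Lambda=\Lambda_n$. Otherwise proceed as follows, with $\hat d$ in place of $d$.

1. Choose $\tilde R$ with $\tilde R\hat\Sigma\tilde R^{\rm T}=I$ whose first $d$ rows span $\tilde S$. Split $\tilde R(X_i-\bar X)$ into $\tilde Z_i$ and $\tilde W_i$. Let $\hat\Omega$ and $\hat D$ be the sample versions of $\Omega$ and $D$ based on $(Y_i,\tilde Z_i,\tilde W_i)$.

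2. Take $\tau=\tau_n\to0$ with $n\tau^4\to\infty$. For $a\in\Theta$, let the smoothing spline $\hat\phi_a$ minimize over $\mathcal H$
$$\hat F_a(\phi)=\hat\Omega(\phi)+\tau\|\phi\|^2+\tau^{-1}|\hat D\phi-a|^2.$$
The minimizer is linear in $a$. Define $\hat\theta=(\hat\beta,\hat\gamma)\in\Theta$ by $\langle a,\hat\theta\rangle=E_n\{\tilde W^{\rm T}\hat\phi_a(Y,\tilde Z)\}$.

3. Put
$$\hat R=\begin{pmatrix}I&\hat\beta^{\rm T}\\-\hat\gamma&I\end{pmatrix}\tilde R,\qquad \hat\Pi=\hat R^{-1}\begin{pmatrix}I_d&0\\0&0\end{pmatrix}\hat R,\qquad \hat\Lambda=\hat\Pi\Lambda_n\hat\Pi^{\rm T}.$$

Step 2 is a finite linear system, by the representer theorem. If a required inverse does not exist, put $\hat\Lambda=\Lambda_n$.

**Theorem 1.** *Under conditions* (i)–(v) *of Subsection* 5.1,
$$\hat\Lambda-\Lambda=E_nH^*+o_p(n^{-1/2}).$$
*Hence $\sqrt n(\hat\Lambda-\Lambda)$ converges in distribution to a centred normal matrix $G^*$ with the covariance of $H^*$, and for every matrix $A$,*
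$${\rm Var}\langle A,G^*\rangle={\rm Var}\langle A,H\rangle-{\rm Var}\langle A,H-H^*\rangle. \tag{2.4}$$
*If $\Lambda_n$ is replaced by any estimator satisfying* (2.1), *condition* (ii) *alone suffices.*

Thus the correction can be added to any estimator that is efficient in the unrestricted model, without further assumptions on the link or the predictors.

#### 2.1.2 Optimality

Let $P$ be the true law. Fix $L$ larger than each of three quantities: the $C^\alpha$ norm of $E(X|Y=\cdot)$, with $\alpha$ as in (i); the supremum of the density of $Y$; and the supremum of its reciprocal. Let $\mathcal N_\delta$ consist of the laws $P'$ that

* satisfy (i), (ii) and (v) with these three quantities below $L$;
* have an admissible subspace of dimension $d$;
* are at Wasserstein distance of order four less than $\delta$ from $P$.

Let $\Psi\ge0$ be a bounded continuous even loss on symmetric matrices, with convex sublevel sets. For an estimator $T_n$, put
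$$r_{n,\delta}(T_n)=\sup_{P'\in\mathcal N_\delta}E_{P'}\Psi\big(\sqrt n\{T_n-\Lambda(P')\}\big).$$

**Theorem 2.** *Assume* (i)–(v), *$0<d<p$, and that $E(WW^{\rm T}|Y,Z)$ is almost surely nonsingular. Then*
$$\lim_{\delta\downarrow0}\liminf_{n\to\infty}\inf_{T_n}r_{n,\delta}(T_n)=\lim_{\delta\downarrow0}\limsup_{n\to\infty}r_{n,\delta}(\hat\Lambda)=E\Psi(G^*). \tag{2.5}$$
*Suppose in addition that $Y\perp\!\!\!\perp W|Z$, and that either* (vi) *holds or $W$ is independent of $(Y,Z)$. Then* (2.5) *remains true when $\mathcal N_\delta$ is restricted to laws satisfying* (1.1) *and* (1.2) *with some $B$ of rank $d$.*

The bound treats $\mu$ and $\Sigma$ as unknown, whereas the improvement (2.4) holds whether or not they are known. The gain is locally uniform among laws with the same $d$. It cannot be uniform across dimensions, because $H$ is efficient in the unrestricted model. When $S_*$ is smaller than the CDR space, we do not claim optimality in the narrower model (1.1)–(1.2).

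#### 2.1.3 Heteroscedastic model case

**Theorem 3.** *Assume* (ii), *$0<d<p$ and $E(WW^{\rm T}|Y,Z)=I_q$.*

(a) *Suppose that, given $Y$, $Z$ has a density with weakly differentiable square root and location score $\ell_0=\nabla_z\log(\text{density})$, and that $\mathcal J=E(\ell_0\ell_0^{\rm T})$ is finite. Then each row of the lower left block of $RH^*R^{\rm T}$ has covariance*
$$\Lambda_Z\{I+(\mathcal J-I)^{-1}\}\Lambda_Z.$$
*The corresponding covariance for $H$ is $\Lambda_Z$.*

(b) *Suppose that $\Lambda_Z$ is nonsingular. Then $H^*=H$ if and only if, given $Y$, $Z$ is normal with a covariance not depending on $Y$.*

Part (b) assumes no density. Under its conditions, any heteroscedasticity in the inverse regression produces a strict gain.

### 2.2 Eigenvalues and eigenvectors

Let $\lambda_l$ and $b_l$ be the eigenvalues and orthonormal eigenvectors of $\Lambda$, and suppose that $\lambda_i$ is simple. Under the conditions of Theorem 1, first order perturbation shows that the corresponding eigenvalue and suitably signed eigenvector of $\hat\Lambda$ have influence functions
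$$b_i^{\rm T}H^*b_i\qquad\text{and}\qquad\sum_{l\ne i}\frac{b_lb_l^{\rm T}H^*b_i}{\lambda_i-\lambda_l}.$$
By (2.4), their covariances are no larger than those obtained from $\Lambda_n$. When $\Sigma=I$, the eigenvalue limits are unchanged and the gain goes to the eigenvectors.

## 3 Estimating the structural dimensionality

Put $\hat U_i=\hat\Sigma^{-1/2}(X_i-\bar X)$. For a subspace $T$ with orthogonal projector $\pi_T$, define
$$\hat M(T)=\frac1{n^2}\sum_{i,j}(I-\pi_T)\hat U_i\hat U_j^{\rm T}(I-\pi_T)\exp\{-(Y_i-Y_j)^2-|\pi_T(\hat U_i-\hat U_j)|^2\}.$$
Start from $T=\{0\}$. As long as the largest eigenvalue of $\hat M(T)$ exceeds $n^{-1/4}$, enlarge $T$ by a leading eigenvector. Let $\hat T$ be the final subspace, $\hat d=\dim\hat T$ and $\tilde S=\hat\Sigma^{-1/2}\hat T$. Each step is an inverse regression in which the directions already found are added to the response.

**Theorem 4.** *Under* (ii), *a smallest admissible subspace $S_*$ exists and contains ${\rm Span}(\Sigma^{-1}\Lambda)$. Moreover, $P(\hat d=d)\to1$ and $\pi_{\tilde S}-\pi_{S_*}=O_p(n^{-1/2})$.*

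Under (1.1) and (1.2) we therefore have ${\rm rank}\,\Lambda\le d\le K$. If the coverage condition ${\rm rank}\,\Lambda=K$ holds, then $S_*={\rm Span}(B)$.

## 4 Illustrative examples

The comparisons below are analytic. In each, $p\ge2$, $Y$ is uniform on $[0,1]$, $d=1$ and $Z=X_1$. We write $\lambda=\Lambda_Z$ and compare limiting variances for the entries $\Lambda_{j1}$, $j\ge2$.

**Example 1 (normal predictors).** Let $X\sim N(0,I)$, and let $Y$ have conditional density $\eta=1+\frac12(2y-1)\sin(kX_1)$, with $k>0$. Then $g(y)=\frac12ke^{-k^2/2}(2y-1)$ and $\lambda=k^2e^{-k^2}/12$, so the distributional hypotheses of [1] hold. Since $\eta\le3/2$,
$$\mathcal J-1=E\int_0^1\frac{(\partial_z\eta)^2}{\eta}\,dy\ge\frac{k^2}{36}.$$
By Theorem 3(a), the ratio of the new variance to the old is at most $(k^2+36)e^{-k^2}/12$. This is below $0.062$ at $k=2$ and tends to zero as $k\to\infty$.

**Example 2 (heteroscedastic inverse model).** Let
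$$Z=g(Y)+\{(1-\lambda)w(Y)\}^{1/2}e_1,\qquad W=w(Y)^{1/2}e_2.$$
Here $(e_1,e_2)$ is standard normal and independent of $Y$, and $g$ is smooth with $Eg=0$ and $Eg^2=\lambda\in(0,1)$. The weight $w$ is positive and continuous with $Ew=1$. If $w$ is not constant, $Z$ does not satisfy (1.1), but (2.2) holds.

Put $\bar g=E(g/w)/E(1/w)$ and $\lambda_w=E\{(g-\bar g)^2/w\}$. By Stein's identity, $D\phi=(0,C)$ implies $E\{\phi^c(g-\bar g)\}=C$. The Cauchy–Schwarz inequality then gives $\Omega(\phi)\ge|C|^2/\lambda_w$, with equality for $\phi=C(g-\bar g)/(w\lambda_w)$. By Lemma 5.2, the new variance is $\lambda^2/\lambda_w$, while the old one is $E(wg^2)$. This is the gain of weighted over ordinary least squares, obtained without knowing $w$.

**Example 3 (discrete predictors).** Let $X$ be uniform on $\{-1,1\}^p$, and let $Y$ have conditional density $1+bX_1(2y-1)$, with $0<b<1$. Then $\lambda=b^2/3$. Take $\phi=C\zeta(z)$ with $\zeta(\pm1)=\pm1$ and $\zeta'(\pm1)=0$. Then $D\phi=(0,C)$, and $W^{\rm T}\phi=W^{\rm T}CZ$ is orthogonal to $\mathcal L$. By Lemma 5.2, the variance falls from $\lambda$ to $\lambda^2$. Both parts of Theorem 2 apply, although $X$ has no density.

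## 5 Appendix

### 5.1 Assumptions

(i) $E(X|Y=\cdot)$ belongs to the Hölder class $C^\alpha[0,1]$, where $1/2<\alpha\le m$;

(ii) $E|X|^4<\infty$ and $\Sigma$ is nonsingular;

(iii) the knots are nonrandom, with a bounded ratio of largest to smallest spacing;

(iv) $J/n^{1/(4\alpha)}\to\infty$ and $J/\sqrt n\to0$;

(v) $Y$ takes values in $[0,1]$ and has a density bounded away from zero and infinity;

(vi) given $Y$, $U=(Z^{\rm T},W^{\rm T})^{\rm T}$ has a density $\rho(u|y)$ whose square root is weakly differentiable in $u$, and $\ell=\nabla_u\log\rho$ satisfies $E\{(1+|U|^2)|\ell|^2\}<\infty$. Also, there is a bounded $\omega(Y,Z)\in\mathbb R^d$ with $E(\omega|Y)=0$ and $E(Z\omega^{\rm T}|Y)=I$.

**Remark 5.1.** The conditions of [1] imply (i)–(v): there $\alpha=m$ and $J\asymp n^c$ with $1/(2m)<c<1/2$. Condition (vi) is assumed only as one alternative in the last part of Theorem 2. A suitable $\omega$ exists if ${\rm Cov}(Z|Y)$ is bounded below and $E(|Z|^4|Y)$ is bounded above. It is obtained by truncating, centring and normalizing $Z-g$.

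### 5.2 Proofs of theorems

Theorem 2 needs uniformity. In the first two proofs, the $n$th sample is therefore drawn from $P^{(n)}$, where either $P^{(n)}=P$, or $P^{(n)}\in\mathcal N_{\delta_n}$ with $\delta_n\to0$. Population quantities refer to $P^{(n)}$, and a superscript $0$ marks their versions under $P$.

*Proof of Theorem 4.* Let $U=\Sigma^{-1/2}(X-\mu)$ and $c(r,t)=E\{Ue^{{\rm i}(rY+t^{\rm T}U)}\}$. An affine conditional mean equals the best linear predictor. Hence $\Sigma^{-1/2}T$ is admissible exactly when $E\{(I-\pi_T)U|Y,\pi_TU\}=0$. By Fourier uniqueness, this says that the real and imaginary parts of $c(r,t)$ lie in $T$ for all $r\in\mathbb R$ and $t\in T$. Call such a $T$ invariant. Define
$$T_0=\{0\},\qquad T_{k+1}=T_k+{\rm Span}\{{\rm Re}\,c(r,t),\ {\rm Im}\,c(r,t):r\in\mathbb R,\ t\in T_k\}. \tag{5.1}$$
This chain is constant from $k=p$ on, so $T_*=T_p$ is invariant. By induction, every invariant subspace contains every $T_k$. Thus $S_*=\Sigma^{-1/2}T_*$, and it contains $\Sigma^{-1/2}T_1={\rm Span}(\Sigma^{-1}\Lambda)$.

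Let $\nu=N(0,2I_{1+p})$ and
$$M(T)=(I-\pi_T)\int c(r,\pi_Tt)\,\overline{c(r,\pi_Tt)}^{\,\rm T}\,d\nu(r,t)\,(I-\pi_T).$$
Then $M(T)=0$ exactly when $T$ is invariant. If $T\subseteq T_*$, the columns of $M(T)$ lie in $T_*\cap T^\perp$.

The maps $\pi_T\mapsto M(T)$ are Lipschitz uniformly in $n$, and they converge uniformly to $M^0$. By compactness, for large $n$ the largest eigenvalue of $M(T)$ is bounded below by some $c_0>0$ over all $T$ with $\dim T<d$. So the smallest invariant subspace of $P^{(n)}$ has dimension $d$. It converges to $T_*^0$, since every limit point is invariant under $P$.

The matrix $\hat M(T)$ has the same integral form, with $\hat c(r,t)=E_n\{\hat Ue^{{\rm i}(rY+t^{\rm T}\hat U)}\}$ in place of $c$. Replacing $\hat U$ by $U$ changes $\hat c$ by at most $O_p(n^{-1/2})(1+|t|)$, uniformly in $(r,t)$. The functions $Ue^{{\rm i}(rY+t^{\rm T}U)}$ are Lipschitz in $t$ with constant $|U|^2$, which has bounded second moment. By the bracketing maximal inequality [27, Example 19.7 and Corollary 19.35], the expected supremum of their sampling error over $|t|\le b$ is at most $C(1+b)n^{-1/2}$. Integrating against $\nu$ gives
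$$\sup_T|\hat M(T)-M(T)|=O_p(n^{-1/2}).$$

Suppose that after $k$ steps the current subspace is within $O_p(n^{-1/2})$ of a random $k$-dimensional $T\subseteq T_*$. The current matrix is then $M(T)+O_p(n^{-1/2})$. If $k<d$, its largest eigenvalue exceeds $c_0/2$ with probability tending to one. The eigenvector equation then places its leading eigenvector within $O_p(n^{-1/2})$ of $T_*\cap T^\perp$, which continues the induction. If $k=d$, then $M(T)=0$ and the procedure stops with probability tending to one. Finally, $\hat\Sigma-\Sigma=O_p(n^{-1/2})$. ∎

*Proof of Theorem 1.* The cases $d=0$ and $d=p$ follow from Theorem 4 and (2.1). Let $0<d<p$, and from now on write $U=(Z^{\rm T},W^{\rm T})^{\rm T}$.

Multiplying $\tilde R$ on the left by a block diagonal orthogonal matrix does not change $\hat\Lambda$. By Theorem 4 we may thus assume that $R\to R^0$ and $\tilde RR^{-1}=I+\Delta$ with $\Delta=O_p(n^{-1/2})$. Write $\Delta_{jk}$ for the blocks of $\Delta$, and put $\theta_n=(\beta_n,\gamma_n)=(-\Delta_{12}^{\rm T},\Delta_{21})$.

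*Step 1: uniform expansions.* By Sobolev embedding, $\phi$ and its first two derivatives are bounded by $C\|\phi\|$. Let $u$ be a monomial of degree at most two in $U$. The linear forms $u\phi_l$ and $u\,\partial_j\phi_l$, and the bilinear forms $u\phi_l\psi_k$, are Hilbert space valued variables with bounded second moments. (The bilinear forms are taken in Hilbert–Schmidt norm.) Their sample means are therefore within $O_p(n^{-1/2})$ of their expectations.

Also $\tilde U_i=(I+\Delta)(U_i-\bar U)$, so $|\tilde U_i-U_i|\le O_p(n^{-1/2})(1+|U_i|)$ uniformly in $i$. Consequently
$$\sup_{\|\phi\|\le1}\big\{|\hat\Omega(\phi)-\Omega(\phi)|+|\hat D\phi-D\phi|+|E_n(W^{\rm T}\phi^c)|\big\}=O_p(n^{-1/2}). \tag{5.2}$$

By Taylor's formula, up to an error $O_p(n^{-1})\|\phi\|$, the mean $E_n\{\tilde W^{\rm T}\phi(Y,\tilde Z)\}$ equals
$$E_n(W^{\rm T}\phi)+E_n\{\phi^{\rm T}(\Delta_{21}Z+\Delta_{22}W-\bar W)\}+E_n\{W^{\rm T}\nabla\phi\,(\Delta_{11}Z+\Delta_{12}W-\bar Z)\}.$$
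In the last two terms, hold $\Delta$ and $\bar U$ fixed and replace $E_n$ by $E$. This causes an error of the same order. The expectations containing exactly one factor $W$ vanish by (2.2). Thus, uniformly in $\phi$,
$$E_n\{\tilde W^{\rm T}\phi(Y,\tilde Z)\}=E_n(W^{\rm T}\phi^c)+\langle\theta_n,D\phi\rangle+O_p(n^{-1})\|\phi\|. \tag{5.3}$$

*Step 2: the smoothing spline.* Fix $a$. Let $F_a$ be the population version of $\hat F_a$, and $\phi_a$ its minimizer.

By Lemma 5.2, $D^0$ maps some finite dimensional subspace of $\mathcal H$ bijectively onto $\Theta$. Also $D\phi\to D^0\phi$ and $\Omega(\phi)\to\Omega^0(\phi)$ for each $\phi$. Hence any $\phi$ with $D^0\phi=a$ is a limit of functions $\phi_n$ with $D\phi_n=a$. With $\xi$ as in Lemma 5.2, this gives
$$\limsup_n\Omega(\phi_a)\le\limsup_nF_a(\phi_a)\le E\langle a,\xi^0\rangle^2. \tag{5.4}$$
Evaluating $\hat F_a$ at $\phi_n$ also gives $\hat F_a(\hat\phi_a)=O_p(1)$.

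It follows from these bounds and (5.2) that, at both $\phi=\phi_a$ and $\phi=\hat\phi_a$,
$$\|\phi\|=O_p(\tau^{-1/2}),\qquad |D\phi-a|+|\hat D\phi-a|=O_p(\tau^{1/2}),\qquad |\hat F_a(\phi)-F_a(\phi)|=O_p(n^{-1/2}\tau^{-1}).$$
Strong convexity and $\hat F_a(\hat\phi_a)\le\hat F_a(\phi_a)$ now yield
$$\tau\|\hat\phi_a-\phi_a\|^2\le F_a(\hat\phi_a)-F_a(\phi_a)=O_p(n^{-1/2}\tau^{-1}).$$
Since $n\tau^4\to\infty$, we have $\|\hat\phi_a-\phi_a\|=o_p(1)$.

Define $\xi_n=(\xi_{n\beta},\xi_{n\gamma})$ by $\langle a,\xi_n\rangle=W^{\rm T}\phi_a^c$. Inserting $\hat\phi_a$ in (5.3) and using (5.2), we obtain
$$\hat\theta-\theta_n=E_n\xi_n+o_p(n^{-1/2}). \tag{5.5}$$
By (5.4), the right side is $O_p(n^{-1/2})$.

*Step 3: the matrix.* Direct multiplication gives
$$R\hat\Pi R^{-1}=\begin{pmatrix}I&(\hat\beta-\beta_n)^{\rm T}\\ \hat\gamma-\gamma_n&0\end{pmatrix}+O_p(n^{-1}).$$
Since $R\Lambda R^{\rm T}={\rm diag}(\Lambda_Z,0)$, (2.1) and (5.5) imply
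$$R(\hat\Lambda-\Lambda)R^{\rm T}=E_n\begin{pmatrix}H_{11}&\Lambda_Z\xi_{n\gamma}^{\rm T}\\ \xi_{n\gamma}\Lambda_Z&0\end{pmatrix}+o_p(n^{-1/2}). \tag{5.6}$$

Now let $P^{(n)}=P$. We have $W^{\rm T}\phi_a^c=\langle D\phi_a,\xi\rangle+\zeta_n$ with $\zeta_n\in\mathcal L$, and the two terms are orthogonal. Since $D\phi_a\to a$, (5.4) forces $E\zeta_n^2\to0$. So $\xi_n\to\xi$ in $L^2$, and $\xi$ may replace $\xi_n$ in (5.6). Lemma 5.2 identifies the resulting matrix with $RH^*R^{\rm T}$. Identity (2.4) follows from (2.3) by orthogonality. ∎

*Proof of Theorem 2. Upper bound.* It suffices to bound the risk along an arbitrary sequence $P^{(n)}\in\mathcal N_{\delta_n}$ with $\delta_n\to0$.

The curves $E(X|Y=\cdot)$ are bounded in $C^\alpha$. Every uniform limit point is the corresponding curve of $P$, by Wasserstein convergence and (v). So the curves converge uniformly, $\Lambda_Z\to\Lambda_Z^0$, and the covariance of $H_{11}$ converges to that of $H_{11}^0$.

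The variables $H_{11}$ and $\xi_n$ are uncorrelated by (2.2). Their fourth moments are $O(1)$ and $O(\tau^{-2})=o(n)$ respectively, so Lyapunov's condition holds in (5.6). By (5.4), every subsequential limit of $\sqrt n(\hat\Lambda-\Lambda)$ is centred normal, with covariance at most that of $G^*$. Anderson's lemma bounds the limiting risk by $E\Psi(G^*)$.

*Lower bound.* Let $N=(N_1^{\rm T},N_2^{\rm T})^{\rm T}$ be standard normal and independent of $(X,Y)$, and let $c=(1-\epsilon^2)^{1/2}$. Define $P_\epsilon$ by replacing $U$ with $U'=cU+\epsilon N$. This preserves $\mu$, $\Sigma$, the law of $Y$ and (2.2), and it multiplies $g$ by $c$.

For small $\epsilon$ we have $P_\epsilon\in\mathcal N_\delta$. Its smallest admissible subspace is $S_*$, by the proof of Theorem 4. It satisfies (vi), with
$$\ell=-\epsilon^{-1}E(N|Y,U'),\qquad \omega=(\pi/2)^{1/2}\epsilon^{-1}E({\rm sgn}\,N_1|Y,Z').$$
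Lemma 5.3 therefore gives the lower bound $E\Psi(G_\epsilon^*)$, where $G^*_\epsilon$ is the matrix $G^*$ of $P_\epsilon$.

It remains to show that smoothing does not lower the bound in the limit. Primes denote quantities under $P_\epsilon$. Given $\phi\in\mathcal H$, put $\psi(y,z)=E\phi(y,cz+\epsilon N_1)$, which belongs to $\mathcal H$. Conditioning on $(Y,U)$ and applying Jensen's inequality gives
$$c^2\Omega(\psi)\le\Omega'(\phi).$$
Gaussian integration by parts gives
$$D'\phi=cD\psi+(-e,e),\qquad e=\epsilon^2E\nabla\phi(Y,Z')=\epsilon E(\phi^cN_1^{\rm T}),$$
where now $\phi^c=\phi(Y,Z')-E\phi(Y,Z')$.

Let $\kappa$ be the smallest eigenvalue of $E(WW^{\rm T}|Y,Z)$. Then $\Omega'(\phi)\ge E\{(c^2\kappa+\epsilon^2)|\phi^c|^2\}$. Since $N_1$ is independent of $\kappa$, the Cauchy–Schwarz inequality gives
$$|e|^2\le\eta_\epsilon^2\,\Omega'(\phi),\qquad \eta_\epsilon^2=d\,E\frac{\epsilon^2}{c^2\kappa+\epsilon^2}.$$
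As $\kappa>0$ almost surely, $\eta_\epsilon\to0$.

If $D'\phi=a$, then $D(c\psi)=a-(-e,e)$. Lemma 5.2 and the triangle inequality therefore give
$$\{E\langle a,\xi\rangle^2\}^{1/2}\le(1+C\eta_\epsilon)\,\Omega'(\phi)^{1/2},$$
with $C$ depending only on $P$. Taking the infimum over $\phi$, we obtain
$${\rm Cov}(\xi')\ge(1+C\eta_\epsilon)^{-2}{\rm Cov}(\xi).$$

Moreover, $H_{11}'\to H_{11}$ in $L^2$ and $\Lambda_Z'=c^2\Lambda_Z$. The covariances of $G_\epsilon^*$ are bounded, by (2.4), and by (5.7) every limit point dominates the covariance of $G^*$. Anderson's lemma gives $\liminf_{\epsilon\to0}E\Psi(G^*_\epsilon)\ge E\Psi(G^*)$. This proves (2.5).

For the restricted class, the upper bound is inherited. Under (vi), the lower bound is the last assertion of Lemma 5.3, applied at $P$. If $W$ is independent of $(Y,Z)$, the same is true under $P_\epsilon$, and we apply that assertion at $P_\epsilon$. ∎

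*Proof of Theorem 3.* Here $D\phi=(-E\nabla\phi,\ E\phi Z^{\rm T})$ and $E\{(W^{\rm T}\phi^c)(W^{\rm T}\psi^c)\}=E(\phi^{c\rm T}\psi^c)$.

(a) Integration by parts gives $D\phi=(E\phi\ell_0^{\rm T},E\phi Z^{\rm T})$, $E\ell_0=0$ and $E\ell_0Z^{\rm T}=-I$. Thus $\ell_0+Z$ is uncorrelated with $Z$ and has covariance $\mathcal J-I$. This matrix is nonsingular because $D$ is onto.

Both $D\phi$ and $W^{\rm T}\phi^c$ are now continuous in the $L^2$ norm of $\phi$, and $\mathcal H$ is dense in $L^2$. Put $v=Z+(\mathcal J-I)^{-1}(\ell_0+Z)$. For $\phi=Cv$ we have $D\phi=(0,C)$ and $W^{\rm T}\phi\perp\mathcal L$. Hence $\xi_\gamma=Wv^{\rm T}$, and (5.7) gives the result.

(b) We have $H^*=H$ exactly when the entries of $Wg^{\rm T}$ are orthogonal to $\mathcal L$. Equivalently, $E(\chi g)=0$ for every scalar Sobolev function $\chi$ with $E\nabla\chi=0$ and $E(\chi Z)=0$, where gradients are now columns. By linear algebra, this holds exactly when there are matrices $C_1,C_2$ such that
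$$E(\chi g)=C_1E(\chi Z)-C_2E\nabla\chi\quad\text{for all }\chi.$$
The identity extends to the functions described in the proof of Lemma 5.2.

Taking $\chi=\chi(y)$ gives $g=C_1g$, so $C_1=I$. Taking $\chi$ to be a coordinate of $z$ gives $C_2=I-\Lambda_Z$. Taking $\chi=e^{{\rm i}(ry+t^{\rm T}z)}$ shows that the conditional characteristic function $\varphi$ of $Z-g$ given $Y$ solves $\nabla\varphi(t)=-C_2t\,\varphi(t)$. So this conditional law is $N(0,C_2)$. Conversely, for that law the displayed identity is Stein's identity. ∎

### 5.3 Useful lemmas

The first lemma is a standard series expansion, of the kind in [26]. We include it to obtain the conditions and uniformity used above.

**Lemma 5.1.** *Under* (i)–(v), *expansion* (2.1) *holds, also along the sequences $P^{(n)}$.*

*Proof.* Take $\mu=0$. Let $\mathbf S$ be the hat matrix. Write the data matrix as $\mathbf X=\mathbf F+\mathbf E$, where $\mathbf F$ has rows $f(Y_i)^{\rm T}$, and put $\mathbf r=(I-\mathbf S)\mathbf F$. Then
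$$n(\Lambda_n-\Lambda-E_nH)=\mathbf E^{\rm T}\mathbf S\mathbf E-\mathbf r^{\rm T}\mathbf r-\mathbf r^{\rm T}\mathbf E-\mathbf E^{\rm T}\mathbf r-n\bar X\bar X^{\rm T}.$$
The last term is $O_p(1)$. A $C^\alpha$ function has uniform spline approximation error $O(J^{-\alpha})$ [28, Chapter XII]. Hence $|\mathbf r|^2=O(nJ^{-2\alpha})=o(\sqrt n)$.

The B-spline vector has Euclidean norm at most one. Under (iii) and (v), its population Gram matrix has smallest eigenvalue at least $c/J$ [29]. The sample Gram matrix differs from it by $O_p(n^{-1/2})=o_p(1/J)$ in Frobenius norm. Hence $\max_i\mathbf S_{ii}=O_p(J/n)$.

Put $\sigma_i^2=E(|X_i-f(Y_i)|^2\,|\,Y_i)$. Given the responses, the nonnegative definite matrix $\mathbf E^{\rm T}\mathbf S\mathbf E$ has expected trace $\sum_i\mathbf S_{ii}\sigma_i^2=O_p(J)=o_p(\sqrt n)$. The conditional expectation of $|\mathbf r^{\rm T}\mathbf E|^2$ is at most $|\mathbf r|^2(\sum_i\sigma_i^4)^{1/2}=o_p(n)$. So every term is $o_p(\sqrt n)$. ∎

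**Lemma 5.2.** *Assume* (ii) *and $0<d<p$. Then $D$ maps $\mathcal H$ onto $\Theta$. The formula*
$$\langle D\phi,\xi\rangle=W^{\rm T}\phi^c-{\rm proj}_{\mathcal L}(W^{\rm T}\phi^c)$$
*defines a random element $\xi=(\xi_\beta,\xi_\gamma)$ of $\Theta$, with $E\langle a,\xi\rangle^2=\inf\{\Omega(\phi):D\phi=a\}$. Moreover,*
$$RH^*R^{\rm T}=\begin{pmatrix}H_{11}&\Lambda_Z\xi_\gamma^{\rm T}\\ \xi_\gamma\Lambda_Z&0\end{pmatrix}. \tag{5.7}$$

*Proof.* We first enlarge the class of test functions. Suppose that $\phi$ is smooth, $\nabla\phi$ is bounded and $|\phi|\le C(1+|z|)$. Multiplying by dilated smooth cutoffs gives $\phi_k\in\mathcal H$ with $D\phi_k\to D\phi$ and $W^{\rm T}\phi_k^c\to W^{\rm T}\phi^c$ in $L^2$, by dominated convergence. A further approximation gives the same for any $\phi(y)$ with $E|\phi(Y)|^4<\infty$.

Let $\theta=(\beta,\gamma)$ be orthogonal to the range of $D$. For $\phi=Cz$ we have $D\phi=(-C,C)$, so $\beta=\gamma$.

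Identify $T_*$ in (5.1) with the space $\mathbb R^d$ of $Z$. Suppose that $\beta$ vanishes on $T_k$, as it does for $k=0$. Take $\phi=v\chi$, where $v\in\mathbb R^q$ and $\chi$ is the sine or cosine of $ry+t^{\rm T}z$ with $t\in T_k$. Since $\beta t=0$, we get
$$0=\langle\theta,D\phi\rangle=v^{\rm T}\gamma E(Z\chi).$$
Hence $\gamma=\beta$ vanishes on $T_{k+1}$. By induction $\theta=0$, so $D$ is onto.

Two functions with the same $D\phi$ give variables $W^{\rm T}\phi^c$ that differ by an element of $\mathcal L$. So $\xi$ is well defined, and the variance formula is the projection theorem.

By (2.2), the entries of $H_{11}$ are orthogonal to $\mathcal L$. For $\phi=Cg(y)$ we have $W^{\rm T}\phi^c=\langle C,Wg^{\rm T}\rangle$ and $D\phi=(0,C\Lambda_Z)$. This proves (5.7). ∎

**Lemma 5.3.** *Let $P'\in\mathcal N_\delta$ satisfy* (vi), *and let its smallest admissible subspace have dimension $d$. Then $\liminf_n\inf_{T_n}r_{n,\delta}(T_n)\ge E\Psi(G^*)$, with $G^*$ computed at $P'$. If $Y\perp\!\!\!\perp W|Z$ under $P'$, this also holds for the restricted class in Theorem 2.*

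*Proof.* All quantities refer to $P'$. We use the local asymptotic minimax theorem [27, Theorem 25.21] in the following form. Suppose that a linear space of scores is generated by paths that are differentiable in quadratic mean. Suppose that the parameter has derivative $E(H^*s)$ along the path with score $s$, and that the entries of $H^*$ lie in the closure of the score space. Then the asserted lower bound holds over these paths.

*The paths.* Let $\mathcal T_1$ consist of the bounded centred functions $h_1(Y,Z)$ for which $a_1=E(h_1|Y)$ and $b_1=E\{(Z-g)h_1|Y\}$ are smooth in $Y$. This space is dense among the centred square integrable functions of $(Y,Z)$. Indeed, a bounded compactly supported $h_1$ has bounded $a_1$ and $b_1$. Adding $(\tilde a_1-a_1)+\omega^{\rm T}(\tilde b_1-b_1)$ replaces them by any smooth $L^2$ approximations $\tilde a_1$ and $\tilde b_1$, after which we recentre.

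Put $\mathbf w=(1,W^{\rm T})^{\rm T}$ and $\mathcal T_2=\{h\in L^2:E(h\mathbf w|Y,Z)=0\}$. Bounded functions are dense in $\mathcal T_2$. To see this, let $\mathbf w_j=\mathbf w1_{\{|\mathbf w|\le j\}}$ and $Q_j=E(\mathbf w\mathbf w_j^{\rm T}|Y,Z)$. The events $A_j=\{Q_j\ge I/j,\ E(|\mathbf w|^2|Y,Z)\le j\}$ increase to an event of probability one, since $W$ has a conditional density. For $h\in\mathcal T_2$ and $h^{(k)}=h1_{\{|h|\le k\}}$, the function
$$1_{A_j}\{h^{(k)}-\mathbf w_j^{\rm T}Q_j^{-1}E(\mathbf wh^{(k)}|Y,Z)\} \tag{5.8}$$
is bounded and belongs to $\mathcal T_2$. It tends to $h$ in $L^2$ as $k\to\infty$ and then $j\to\infty$.

Take $h_1\in\mathcal T_1$, a bounded $h_2\in\mathcal T_2$, $\theta=(\beta,\gamma)\in\Theta$ and $v\in\mathbb R^q$. Define $P_t$ by requiring that, under $P_t$,
$$(Y,\ Z+t\beta^{\rm T}W,\ W-t\gamma Z-tv)\quad\text{has law}\quad(1+th_1)(1+th_2)P'.$$
The tilt preserves (2.2), multiplies the density of $Y$ by $1+ta_1$, and changes $g$ to $g+tb_1/(1+ta_1)$. An affine map carries admissible subspaces to admissible subspaces. Hence $P_t\in\mathcal N_\delta$ for small $t$.

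The affine maps act on square roots of densities as a strongly continuous family of $L^2$ isometries. By (vi), $\sqrt\rho$ is differentiable along this family. Writing $\ell=(\ell_Z^{\rm T},\ell_W^{\rm T})^{\rm T}$, the path is therefore differentiable in quadratic mean, with score
$$s=h_1+h_2+s_{\theta,v},\qquad s_{\theta,v}=W^{\rm T}\beta\ell_Z-(\gamma Z+v)^{\rm T}\ell_W.$$

*The derivative.* Integration by parts and (2.2) give
$$E(s_{\theta,v}|Y,Z)=0,\qquad E(s_{0,v}W|Y,Z)=v,\qquad E(s_{\theta,v}W^{\rm T}\phi^c)=\langle\theta,D\phi\rangle. \tag{5.9}$$
It follows that $E(\xi s)=\theta$ and $E(H_{11}s)=E(H_{11}h_1)$. Direct differentiation gives
$$\frac d{dt}R\Lambda(P_t)R^{\rm T}\Big|_{t=0}=\begin{pmatrix}E(H_{11}h_1)&\Lambda_Z\gamma^{\rm T}\\ \gamma\Lambda_Z&0\end{pmatrix}.$$
By (5.7), the derivative of $\Lambda(P_t)$ is $E(H^*s)$.

*The closure.* The entries of $H_{11}$ lie in the closure of $\mathcal T_1$. To treat $\xi$, let $\mathcal C$ be the closure of $\{W^{\rm T}\phi^c:\phi\in\mathcal H\}$, so that
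$$\mathcal C=\mathcal L\oplus\{\langle a,\xi\rangle:a\in\Theta\}.$$
Let $e_\theta$ be the projection of $s_{\theta,0}$ on $\mathcal C$. By (5.9), $e_\theta\perp\mathcal L$ and $E(e_\theta\xi)=\theta$. Comparing dimensions shows that every $\langle a,\xi\rangle$ equals some $e_\theta$.

Since $s_{\theta,0}-e_\theta\perp\mathcal C$, the conditional mean $E\{(s_{\theta,0}-e_\theta)W|Y,Z\}$ is a constant $v$. By (5.9), $h=s_{\theta,-v}-e_\theta$ belongs to $\mathcal T_2$. Thus $e_\theta=s_{\theta,-v}-h$ lies in the closure of the scores. This proves the first assertion.

Finally, suppose that $Y\perp\!\!\!\perp W|Z$. If $h_2$ is a function of $X$, then $P_t$ satisfies (1.1) and (1.2). So it suffices to show that the function $h$ above depends on $X$ alone, because its approximants (5.8) then do so too.

In terms of marginal and conditional densities,
$$\rho(z,w|y)\,p_Z(z)=p_{Z|Y}(z|y)\,p_U(z,w).$$
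Taking logarithmic derivatives gives $s_{\theta,-v}=r(X)+W^{\rm T}\psi(Y,Z)$ for some $\psi$, where $r=E(s_{\theta,-v}|X)\in L^2$. Both $e_\theta$ and $W^{\rm T}\psi$ are orthogonal to $\mathcal T_2$. Hence $h$ is the projection of $r$ on $\mathcal T_2$, namely
$$h=r-E(r|Z)-W^{\rm T}\{E(WW^{\rm T}|Z)\}^{-1}E(Wr|Z).$$
This is a function of $X$. ∎
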